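# A short proof of posterior consistency in Bayesian sparse reduced rank regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Goh, Dey and Chen (2017) state two posterior consistency theorems for multivariate regression with $p=o(n)$ predictors: a criterion for general priors, and a theorem for their sparse and low-rank prior. We derive both from consistency of least squares, without constructing tests. The criterion follows from a single inequality, under a weaker hypothesis than the original one. The second theorem needs a correction, because its posterior is improper and the range of its tuning exponent is unspecified. One change of variables proves it uniformly over all weightings of the unidentified scale that make the posterior proper. We also show that the condition this proof places on the tuning exponent cannot be relaxed.

**Keywords:** Change of variables; Improper posterior; Low rank; Posterior consistency; Sparsity

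## 1. Introduction

When several responses are regressed on many predictors, it is often reasonable to expect that few predictors matter and that they act through a few linear combinations. The standard model is

$$Y=XC+E, \tag{1}$$

where $Y$ is $n\times q$, $X$ is $n\times p$, and the rows of $E$ are independent $\mathcal N_q(0,\Sigma)$ vectors. Since Geweke [5], Bayesian treatments have usually written $C=AB^\top$ and placed a prior on the factors. Goh et al. [6] proposed one such prior, called the Bayesian sparse and reduced-rank regression (BSRR) prior. Their Theorem 3 gives a prior mass condition for strong posterior consistency, and their Theorem 4 asserts consistency under the BSRR prior.

That analysis follows Armagan et al. [1], who treated a single response by the method of Schwartz [10]. The proof in [1] builds a test from the least squares estimator, bounds both error probabilities, and splits the posterior according to the test. It then controls the two parts and the marginal likelihood by three Borel–Cantelli arguments. Bai and Ghosh [2] give a multivariate criterion of the same form. Chakraborty et al. [4] obtain rates for a different factor prior, using fractional posteriors. The supplement containing the proofs of [6] was not available to us, so our comparison of proofs is with [1].

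We show that the only probabilistic fact needed is strong consistency of least squares. For a general prior, it is then enough to compare the likelihood far from the truth with the likelihood near it. For the BSRR prior, we shrink the factor $A$ toward an exact factorization of the truth. This multiplies the likelihood of every distant point by at least $e^{cn}$, for some $c>0$, while the prior and the Jacobian cost only $e^{o(n)}$. No prior probability or normalizing constant has to be estimated.

These ideas have precedents. Comparing likelihoods along each sample path is classical; Miller [9, Section 2] gives a general version for a fixed prior. Sparks et al. [11] work through the least squares estimator for $g$-priors. Hoffmann et al. [7, Theorem 4.1] map distant parameters injectively to nearby ones under discrete uniform priors, and Castillo et al. [3] translate the parameter by the truth to bound a marginal likelihood. Our contribution is the reduction of the present theorems to such comparisons, and in particular the map used for the factorized prior.

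Section 2 gives the assumptions and the least squares bound. Section 3 describes the BSRR prior and explains why its consistency theorem must be reformulated. Section 4 states the main results, and Section 5 discusses them. All proofs are in the Supplementary Material at the end of this paper.

## 2. Least squares approach

Throughout, $\|\cdot\|$ is the Frobenius or Euclidean norm. The data follow (1) with $C=C^*$. The dimension $q$ and the positive definite matrix $\Sigma$ are fixed, while $p=p_n$, $X$ and $C^*$ may depend on $n$. Let $p^*$ be the number of nonzero rows of $C^*$. The assumptions are those of [6].

- **I.** $p_n=o(n)$, and $p^*$ is bounded.
- **II.** The extreme singular values $S_{n,\min}$ and $S_{n,\max}$ of $X$ satisfy
$$0<S_{\min}<\liminf_n \frac{S_{n,\min}}{\sqrt n}\le\limsup_n \frac{S_{n,\max}}{\sqrt n}<S_{\max}<\infty .$$
- **III.** The entries of $C^*$ are bounded in absolute value, uniformly in $n$.

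We use the likelihood
$$f(Y\mid C)\propto\exp\{-\tfrac12\|(Y-XC)\Omega^{-1/2}\|^2\},$$
where $\Omega$ is any fixed positive definite matrix. This covers both the exact likelihood, $\Omega=\Sigma$, and the working likelihood of [6, Section 3], $\Omega=I_q$. Let $\tau_{\min}$ and $\tau_{\max}$ be the extreme eigenvalues of $\Omega$, and put
$$\kappa_1=S_{\min}/\sqrt{\tau_{\max}},\qquad \kappa_2=S_{\max}/\sqrt{\tau_{\min}}.$$

We always take $n$ so large that $p\le n$ and the singular values of $X/\sqrt n$ lie in $[S_{\min},S_{\max}]$. Let $\hat C=(X^\top X)^{-1}X^\top Y$. Since $X^\top(Y-X\hat C)=0$,
$$L(C):=\frac{f(Y\mid C)}{f(Y\mid \hat C)}=\exp\{-\tfrac12\|X(C-\hat C)\Omega^{-1/2}\|^2\}.$$
Hence

$$\exp\{-\tfrac n2\kappa_2^2\|C-\hat C\|^2\}\le L(C)\le\exp\{-\tfrac n2\kappa_1^2\|C-\hat C\|^2\}. \tag{2}$$

The distribution of the errors enters only through the following standard fact.

**Lemma 1.** Under I and II, $\eta_n:=\|\hat C-C^*\|\to0$ almost surely.

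## 3. Bayesian sparse and low-rank regression

Let $r\ge1$ satisfy $\operatorname{rank}(C^*)\le r\le\min(p,q)$, and let $\Theta$ be the set of pairs $(A,B)\in\mathbb R^{p\times r}\times\mathbb R^{q\times r}$. Define
$$U_\varepsilon=\{(A,B)\in\Theta:\|AB^\top-C^*\|>\varepsilon\}.$$
A posterior is *strongly consistent* if, for every $\varepsilon>0$, its mass on $U_\varepsilon$ tends to zero almost surely.

Write $a_j^\top,b_\ell^\top$ for the rows of $A,B$, and $\tilde a_k,\tilde b_k$ for their columns. Fix $\omega_0>0$ and let $h(s)=s/(\omega_0+s)$. For $\lambda_1,\lambda_2,\lambda_3\ge0$, the BSRR prior [6, Eq. (12)] has density proportional to

$$\pi(A,B)=\exp\Big\{-\frac{\lambda_1}2\sum_{k=1}^r h(\|\tilde a_k\|^2+\|\tilde b_k\|^2)-\frac{\lambda_2}2\sum_{j=1}^p h(\|a_j\|^2)-\frac{\lambda_3}2\sum_{\ell=1}^q h(\|b_\ell\|^2)\Big\}. \tag{3}$$

Because $0\le h<1$, this density is bounded away from zero. Moreover, the likelihood is unchanged by $(A,B)\mapsto(A/s,sB)$, so nothing controls the scale of $B$. Related integrability failures are known for flat priors in cointegration models [8].

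To keep track of this scale, take any measurable function $w\ge0$ of $B^\top B$ and define
$$\mu_w(H)=\int_H L(AB^\top)\,\pi(A,B)\,w(B^\top B)\,dA\,dB .$$
We call $w$ *admissible* if $0<\mu_w(\Theta)<\infty$, and then write $\Pi_w(H\mid Y)=\mu_w(H)/\mu_w(\Theta)$. The formal posterior in [6] corresponds to $w\equiv1$.

**Lemma 2.**

1. If $w\equiv1$, then $\mu_w(U_\varepsilon)=\mu_w(\Theta)=\infty$ for all data, all tuning parameters and all $\varepsilon>0$.
2. For $M>1$, let $w_M(B^\top B)$ be the indicator that all singular values of $B$ lie in $[1/M,M]$. Then $w_M$ is admissible.

Thus the posterior probability in Theorem 4 of [6], read literally, is $\infty/\infty$. The weights $w_M$ remove the divergence without excluding any coefficient matrix, since every matrix of rank at most $r$ has a factorization with $B^\top B=I_r$. They increase to $1$ almost everywhere as $M\to\infty$. We shall not need to choose a weight, because one bound holds for all of them.

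## 4. Posterior consistency

The two theorems are numbered as their counterparts in [6].

**Theorem 3.** Assume I and II. Let $\Pi_n$ be prior probability distributions on $\Theta$, and let $\varepsilon>0$. Suppose that, for some sequence $u_n\to0$ and some $d<\varepsilon^2S_{\min}^2/(2\tau_{\max})$,

$$\Pi_n\{\|AB^\top-C^*\|<u_n\}>e^{-dn}\quad\text{for all large } n. \tag{4}$$

Then $\Pi_n(U_\varepsilon\mid Y)\to0$ almost surely.

**Theorem 4.** Assume I–III and $\lambda_i=o(n)$ for $i=1,2,3$. Let $\varepsilon>0$. Almost surely, for all large $n$ and simultaneously for all measurable $w\ge0$,

$$\mu_w(U_\varepsilon)\le \exp(-n\kappa_1^2\varepsilon^2/8)\,\mu_w(\Theta). \tag{5}$$

In particular, $\Pi_w(\cdot\mid Y)$ is strongly consistent, uniformly over admissible $w$.

Theorem 3 of [6] assumes (4) with $u_n=\Delta/n^{\rho/2}$, for some $\rho>0$ and all
$$0<\Delta<\frac{\varepsilon^2S_{\min}^2}{48S_{\max}^2},\qquad 0<d<\frac{\varepsilon S_{\min}^2}{32\tau_{\max}}-\frac{3\Delta S_{\max}}{2\tau_{\min}}.$$
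Taking $\Delta$ and $d$ small gives our hypothesis, so that theorem follows in full.

Theorem 4 makes no assumption of integrability. Inequality (5) would give the original assertion if $w\equiv1$ were admissible. By Lemma 2 it is not, and (5) instead gives
$$\sup_{M>1}\Pi_{w_M}(U_\varepsilon\mid Y)\to0\quad\text{almost surely}.$$
The truncation may therefore be removed at any speed. Since $w$ is arbitrary, (5) also says that under the unmodified prior (3), the posterior conditional on $B^\top B$ is consistent, with one bound for almost all values of $B^\top B$.

The tuning parameters in [6] are $\lambda_i=\delta_i n^{\rho/2}\sqrt{p_n}\ln n$ with $\delta_i>0$, and Theorem 4 there states no range for $\rho$. Our Theorem 4 applies whenever

$$n^{\rho/2}\sqrt{p_n}\ln n=o(n). \tag{6}$$

Under I, this holds for every $\rho\in(0,1)$. It is condition (A4) of [1] for a fixed number of nonzero coefficients. The next result, which is not used in proving the theorems, shows that (6) cannot be relaxed.

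**Proposition 5.** Assume I and II, let the only nonzero entry of $C^*$ be $c^*_{11}=1$, and fix $M>1$. If $\limsup_n\lambda_2/n>0$, then $\Pi_{w_M}(\cdot\mid Y)$ is not strongly consistent.

## 5. Discussion

Both theorems are deterministic consequences of (2) and $\eta_n\to0$. In the general criterion, one chi-square bound and one ratio replace the test, its two error bounds, the decomposition of the posterior and the separate probabilistic treatment of the denominator. The proofs apply unchanged to any error distribution for which least squares is strongly consistent.

The proof of Theorem 4 uses only that $h$ is nondecreasing with values in $[0,1]$. It therefore covers other bounded approximations of the $\ell_0$ penalty and allows $\omega_0$ to depend on $n$. It does rely on $X$ having full column rank and on $q$ being fixed. We make no claim for $p>n$, or for ways of restoring propriety that also reweight $A$.

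## Supplementary Material

### S.1. Proof of Lemma 1

Let $P$ be the orthogonal projection onto the column space of $X$. Then $X(\hat C-C^*)=PE$, and $W_n=\|PE\Sigma^{-1/2}\|^2$ is chi-square with $pq$ degrees of freedom. For every $u>0$,
$$\Pr(W_n>un)\le e^{-un/4}\,\mathrm E\,e^{W_n/4}=2^{pq/2}e^{-un/4}.$$
This is summable because $p=o(n)$, so $W_n/n\to0$ almost surely by the Borel–Cantelli lemma. Finally, $nS_{\min}^2\eta_n^2\le\|PE\|^2\le\operatorname{tr}(\Sigma)W_n$. ∎

### S.2. Proof of Theorem 3

Apply the upper bound in (2) on $U_\varepsilon$ and the lower bound on the set in (4). For large $n$ we have $\eta_n<\varepsilon$, and so
$$\Pi_n(U_\varepsilon\mid Y)=\frac{\int_{U_\varepsilon}L\,d\Pi_n}{\int L\,d\Pi_n}\le\exp\Big[-n\Big\{\frac{\kappa_1^2(\varepsilon-\eta_n)^2}2-\frac{\kappa_2^2(u_n+\eta_n)^2}2-d\Big\}\Big].$$
By Lemma 1, the expression in braces tends almost surely to $\kappa_1^2\varepsilon^2/2-d>0$. ∎

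### S.3. Proof of Theorem 4

By I and III, $K=\sup_n\|C^*\|$ is finite. Put
$$t=\frac{\kappa_1\varepsilon}{4\kappa_2(K+\varepsilon)}\le\frac14,\qquad \Lambda_n=\frac{r\lambda_1+p^*\lambda_2+q\lambda_3}2=o(n).$$
By Lemma 1 we may assume $\eta_n\le t\varepsilon$.

*The map.* Fix $B$ of rank $r$. Since $\operatorname{rank}(C^*)\le r$, there is an orthogonal $q\times q$ matrix $R_0$ such that the column space of $R_0B$ contains every row of $C^*$. Thus $C^*=A_0(R_0B)^\top$, where $A_0$ has a zero row wherever $C^*$ does. For any orthogonal $R$ with $\|R-R_0\|\le t$, set
$$A'=A_0+tA,\qquad B'=RB.$$
Note that $B'^\top B'=B^\top B$.

*The prior.* If row $j$ of $C^*$ is zero, then $a'_j=ta_j$, so $h(\|a_j'\|^2)\le h(\|a_j\|^2)$. Each of the other $r+p^*+q$ values of $h$ in (3) increases by at most one. Hence

$$\pi(A,B)\le e^{\Lambda_n}\pi(A',B'). \tag{7}$$

*The likelihood.* Suppose that $x=\|AB^\top-C^*\|>\varepsilon$. The identity
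$$A'B'^\top-C^*=\{C^*(R_0-R)+tAB^\top\}R^\top$$
gives
$$\|A'B'^\top-\hat C\|\le tK+t(K+x)+t\varepsilon\le 2t\Big(1+\frac K\varepsilon\Big)x=\frac{\kappa_1x}{2\kappa_2}.$$
On the other hand, $\|AB^\top-\hat C\|\ge x-t\varepsilon\ge 3x/4$. So (2) yields

$$L(AB^\top)\le e^{-cn}L(A'B'^\top),\qquad c=\tfrac12\big(\tfrac9{16}-\tfrac14\big)\kappa_1^2\varepsilon^2=\tfrac5{32}\kappa_1^2\varepsilon^2. \tag{8}$$

*Integration.* Let $g$ be the integrand defining $\mu_w$. By (7) and (8),
$$\mathbf 1_{U_\varepsilon}(A,B)\,g(A,B)\le e^{\Lambda_n-cn}\,g(A_0+tA,RB).$$
Let $\nu$ be the Haar probability measure on the orthogonal $q\times q$ matrices. By invariance, $\gamma=\nu\{R:\|R-R_0\|\le t\}$ is a positive constant depending only on $q$ and $t$. Integrate over $A$ and over these $R$, and then enlarge the range of $R$ on the right:
$$\gamma\int\mathbf 1_{U_\varepsilon}(A,B)\,g(A,B)\,dA\le t^{-pr}e^{\Lambda_n-cn}\iint g(A,RB)\,dA\,\nu(dR).$$
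This inequality no longer involves $A_0$ or $R_0$. It holds for every $B$ of rank $r$, hence for almost every $B$. Integrate it over $B$. Since $B\mapsto RB$ preserves Lebesgue measure, Tonelli's theorem gives
$$\mu_w(U_\varepsilon)\le\gamma^{-1}t^{-pr}e^{\Lambda_n}\,e^{-cn}\,\mu_w(\Theta).$$
The factor $\gamma^{-1}t^{-pr}e^{\Lambda_n}$ is $e^{o(n)}$ and does not depend on $w$. As $c>\kappa_1^2\varepsilon^2/8$, this proves (5). ∎

### S.4. Proof of Lemma 2

For $k\in\mathbb Z$, let $J_k$ be the Lebesgue integral of $L(AB^\top)$ over $U_\varepsilon\cap\{2^k\le\|B\|<2^{k+1}\}$. The set $U_\varepsilon$ is open, nonempty and invariant under $(A,B)\mapsto(A/s,sB)$ for $s>0$. Hence $J_0>0$ and, by substitution, $J_k=2^{k(q-p)r}J_0$. It follows that $\sum_{k\in\mathbb Z}J_k=\infty$ for all $p$ and $q$. Since $\pi$ is bounded below by a positive constant, part 1 follows.

Where $w_M=1$, the matrix $B$ is bounded and $\|AB^\top\|\ge\|A\|/M$. Thus (2) and $\pi\le1$ show that $\mu_{w_M}(\Theta)$ is finite. It is positive because $w_M=1$ on a nonempty open set of matrices $B$. ∎

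### S.5. Proof of Proposition 5

Work along a subsequence on which $\lambda_2\ge\alpha n$ for some $\alpha>0$. Let $0<\varepsilon<1/2$ and, by Lemma 1, assume $\eta_n\le\varepsilon/2$. If $(A,B)\notin U_\varepsilon$ and $w_M(B^\top B)=1$, then $1/2\le\|Ba_1\|\le3/2$, so $1/(2M)\le\|a_1\|\le3M/2$.

Form $A'$ by multiplying the first row of $A$ by $1-\varepsilon$. The derivative of $s\mapsto h(s^2)$ has a positive lower bound on $[1/(4M),3M/2]$. Therefore $h(\|a_1\|^2)$ decreases by at least $m\varepsilon$, where $m>0$ depends only on $M$ and $\omega_0$. No other value of $h$ in (3) increases, so
$$\pi(A',B)\ge e^{\alpha m\varepsilon n/2}\pi(A,B).$$
Also $\|A'B^\top-\hat C\|\le 3\varepsilon/2+\varepsilon+\eta_n\le3\varepsilon$. By (2) and $L\le1$,
$$L(A'B^\top)\ge e^{-9\kappa_2^2\varepsilon^2n/2}L(AB^\top).$$
The map $A\mapsto A'$ has Jacobian $(1-\varepsilon)^r$, so integration gives
$$\Pi_{w_M}(\Theta\setminus U_\varepsilon\mid Y)\le(1-\varepsilon)^{-r}\exp\{-n\varepsilon(\alpha m-9\kappa_2^2\varepsilon)/2\}.$$
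If also $\varepsilon<\alpha m/(9\kappa_2^2)$, then $\Pi_{w_M}(U_\varepsilon\mid Y)\to1$ almost surely along the subsequence. ∎
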